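# Exact Orders of Convergence for the Best Finite-Dimensional Approximations of Box-Constrained Elliptic Control Problems

Claude

*Autonomous unpublished manuscript*

An elliptic control problem in $\mathbb R^N$ with pointwise bounds on the control is approximated by minimizing its cost over an $n$-dimensional convex set chosen independently of the target. The domain, coefficients and bounds are smooth, the bounds do not meet, and the control cost is fixed and positive. The target ranges over a sufficiently large ball of $W^{2,s}$, $s>\max(N,2)$. The least possible worst-case $L^2$ error in the state is shown to be of exact order $n^{-3/N}$ if the set must consist of admissible controls, and of exact order $n^{-7/(2N)}$ otherwise. Nothing is assumed about the active set.

## 1. Introduction

This paper concerns the approximation scheme of Falk [4], in which the set $K$ of admissible controls is replaced by a finite-dimensional convex set $K_k$. The general scheme leaves $K_k$ free and does not require $K_k\subset K$. For piecewise constants on cells of size $k$, Falk obtained the error $O(k)$. We ask how accurate the state becomes under the *best* choice of $K_k$, and whether anything is lost by insisting on $K_k\subset K$.

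Particular choices have been studied at length. Under assumptions on the structure of the optimal control, piecewise linear functions give order $3/2$ for the control (Rösch [9]), and piecewise constants give order $2$ for the state (Meyer and Rösch [8]). Polynomials of higher degree do not resolve the kink of the control, and naive constraints on them can destroy convergence [14]. The usual remedies leave the scheme: the control is not discretized (Hinze [6]), the cost is modified [10], or the mesh is adapted to the solution [12]. Within the scheme we know of no published estimate of order above $2$ for controls with kinks, and of no lower bound covering all $K_k$.

Measure orders in $k=n^{-1/N}$, where $n=\dim K_k$. For the smooth problems of Section 4, in the worst case over a large ball of targets in $W^{2,s}$, we prove the following.

| Sets $K_k$ allowed | Best order for the state in $L^2$ |
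|---|---|
| all | exactly $7/2$ |
| subsets of $K$ | exactly $3$ |
| subsets of $K$ made of polynomials of fixed degree on a cubic grid, constrained cell by cell (constant bounds) | at most $2$ |

The second line is the main result. It says that the state error can be made as small as the square of the best control error, and no smaller. For equations such a gain comes from Aubin–Nitsche duality, which can fail for variational inequalities [3]; see [1] for a recent positive result on a positivity-preserving discretization of an equation. Our substitute is the classical device of inner variations, applied to a set of controls that is nearly invariant under deformations of the domain.

The paper is arranged as follows. Section 2 fixes the abstract problem. Section 3 reduces the error to that of a projection and describes a way of building finite-dimensional sets. The elliptic problem is introduced in Section 4, and Section 5 contains an estimate that replaces assumptions on the active set. The optimal sets are constructed in Section 6, and the lower bounds are proved in Section 7. Section 8 comments on the scope of the results.

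## 2. The Abstract Problem

Let $U$ and $\mathscr H$ be real Hilbert spaces and $S:U\to\mathscr H$ a bounded linear operator. The state belonging to a control $v$ is $y(v)=y(0)+Sv$. Given $Z_d\in\mathscr H$ and $\nu>0$, set
$$J(v)=\|y(v)-Z_d\|^2+\nu\|v\|^2 .$$
Let $K$ and $K_k$ be nonempty closed convex subsets of $U$, and let $u$ and $u_k$ minimize $J$ over them. We write $\Pi_K$ for the metric projection onto $K$. By Lions [7], $u$ is characterized by
$$u=\Pi_Kq,\qquad q=-\nu^{-1}S^*(y(u)-Z_d),\tag{1}$$
and $u_k$ is characterized in the same way.

## 3. A Two-Sided Error Estimate and a Compression Technique

The first result uses a familiar monotonicity argument (compare [6, 8]).

**Theorem 1.** *Let $e=\Pi_{K_k}q-\Pi_Kq$. Then*
$$\frac{\|Se\|}{1+\|S\|^2/\nu}\le\|y(u_k)-y(u)\|\le\|Se\|,\qquad \|u_k-u\|\le(1+\|S\|^2/\nu)\|e\|.\tag{2}$$

*Proof.* Put $\tilde u=\Pi_{K_k}q$ and $\delta=S(u_k-u)$, so that $u_k=\Pi_{K_k}(q-S^*\delta/\nu)$. Since projections are monotone,
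$$0\le(u_k-\tilde u,-S^*\delta)=(Se-\delta,\delta),$$
whence $\|\delta\|\le\|Se\|$. Since they are nonexpansive, $\|u_k-\tilde u\|\le\|S\|\|\delta\|/\nu$. The other two inequalities now follow from $u_k-u=e+(u_k-\tilde u)$. ∎

Next suppose that $U$ is a finite orthogonal sum of spaces $U_j$, and write $v=\sum v_j$ accordingly. Let $P_j$ be an orthogonal projection of finite rank in $U_j$, and let $\Phi_j\in U_j$ be a unit vector with $P_j\Phi_j=0$. Define
$$Pv=\sum_jP_jv_j,\qquad Tv=Pv+\sum_j\|v_j-P_jv_j\|\,\Phi_j.\tag{3}$$
The nonlinear map $T$ is nonexpansive and preserves the norm of each component. For a nonempty closed convex set $K'\subset U$, let $[K']$ be the closed convex hull of $T(K')$. This set is finite-dimensional.

**Lemma 1.** *For every $q\in U$, we have $\|\Pi_{[K']}q-T\Pi_{K'}q\|\le2\|q-Pq\|$.*

*Proof.* Let $g=Pq$. Consider a convex combination $w=\sum\lambda_iTv^i$ with $v^i\in K'$, and put $v=\sum\lambda_iv^i\in K'$. Then $w=Pv+\sum t_j\Phi_j$ with $t_j\ge\|v_j-P_jv_j\|$. Hence
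$$\|w-g\|\ge\|v-g\|\ge\|\Pi_{K'}g-g\|=\|T\Pi_{K'}g-g\|.$$
Thus $\Pi_{[K']}g=T\Pi_{K'}g$. Both $\Pi_{[K']}$ and $T\Pi_{K'}$ are nonexpansive, and the lemma follows. ∎

## 4. The Elliptic Problem and Its Function Spaces

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected domain of class $C^\infty$. The norm of $H^i(\Omega)$ is written $\|\cdot\|_i$. Let $A$ be a uniformly elliptic operator of second order with coefficients in $C^\infty(\bar\Omega)$, whose homogeneous Dirichlet problem has only the zero solution. Then $A$ and $A^*$ are isomorphisms from $W^{i+2,s}\cap W_0^{1,s}$ onto $W^{i,s}$ for $i\ge0$ and $1<s<\infty$ (see [5]).

Fix $s>\max(N,2)$, $f\in L^s(\Omega)$, $\nu>0$, and $\xi_0,\xi_1\in C^\infty(\bar\Omega)$ with $\kappa=\xi_1-\xi_0>0$ on $\bar\Omega$. We take $U=\mathscr H=L^2(\Omega)$ and
$$Ay(v)=f+v\ \text{ in }\Omega,\qquad y(v)=0\ \text{ on }\partial\Omega,\qquad K=\{v:\xi_0\le v\le\xi_1\text{ a.e.}\}.$$
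The targets lie in $\mathcal Z=\{Z_d:\|Z_d\|_{W^{2,s}}\le R\}$, and the quantity to be studied is
$$E(K_k)=\sup_{Z_d\in\mathcal Z}\|y(u)-y(u_k)\|_0 .$$
The dimension of a convex set means that of its affine hull.

*Normalization.* From now on the control $\xi_0+\kappa v$ is represented by $v$, and $q$ is represented in the same way. This substitution is an isometry if the new variables carry the inner product
$$\langle v,w\rangle=\int_\Omega\kappa^2vw\,dx,$$
whose norm we denote by $\|\cdot\|$. We then have $K=\{0\le v\le1\}$ and $\Pi_Kq=\max(0,\min(1,q))$. Put
$$\|e\|_*=\sup\{\langle e,\phi\rangle:\phi\in H^2\cap H_0^1,\ \|\phi\|_2\le1\}.$$
Since $\kappa^{-1}S^*$ is an isomorphism of $L^2$ onto $H^2\cap H_0^1$, Theorem 1 gives
$$c\|e\|_*\le\|y(u)-y(u_k)\|_0\le C\|e\|_*,\qquad\|u-u_k\|\le C\|e\|.\tag{4}$$

Here and below, $c$ and $C$ are positive constants that may depend on $\Omega,A,f,\nu,\xi_0,\xi_1,s,R$. They do not depend on $Z_d\in\mathcal Z$, on $K_k$, or on the parameters $n,k,r,\ell$.

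## 5. Regularity and an Estimate Near the Switching Set

By elliptic regularity, $q$ is bounded in $W^{4,s}(\Omega)$ uniformly for $Z_d\in\mathcal Z$. We extend it to $\mathbb R^N$ with support in a fixed ball. The extension is uniformly bounded in $H^4$, and its derivatives of order at most three are continuous and bounded by a constant $M>0$. Norms of tensors are Euclidean.

For $0<r\le1$ define the functions
$$b=r^2|D^2q|+Mr^3,\qquad a=r|\nabla q|+b,\qquad d=\min(|q|,|q-1|),\qquad\omega=\frac a{a+d}.$$
Thus $a$ measures the oscillation of $q$ at scale $r$, and $\omega$ is small away from the points where $q$ nearly meets a bound. Almost everywhere,
$$r|\nabla b|\le b,\qquad r|\nabla a|\le b,\qquad r|\nabla d|\le a,\qquad r|\nabla\omega|\le3\omega.\tag{5}$$

The next lemma is related to Savaré's results [11] on the regularity of positive parts. It requires no lower bound on $|\nabla q|$.

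**Lemma 2.** *For $g\in W^{1,1}(\mathbb R^N)$,*
$$\int_\Omega(ra+b)\,\omega^2|g|\,dx\le Cr^3\|g\|_{W^{1,1}(\mathbb R^N)}.\tag{6}$$
*In particular, since $a\le Cr$,*
$$\int_\Omega a^2\omega^2\,dx\le Cr^3.\tag{7}$$

*Proof.* Let $F$ be the restriction of $q$ or $q-1$ to a line. For $\rho>0$ put
$$\mathcal B=\{|F|\le\rho|F'|+\rho^2|F''|+M\rho^3\}.$$
We claim that
$$\int_{\mathcal B}|F^{(i)}|\le C\rho,\qquad i=1,2.\tag{8}$$
Since $F'$ is supported in an interval of bounded length, we may assume $\rho<1$ and disregard the points where $|F^{(i)}|<M\rho$.

About each remaining point $x$ take the open interval $I$ with center $x$ and length $H/M$, where $H=|F^{(i)}(x)|\ge M\rho$. On $I$ we have $H/2\le|F^{(i)}|\le2H$. Choose a finite subcover of multiplicity at most two. Its total length is bounded. It therefore suffices to show $|\mathcal B\cap I|\le C\rho$, for then $\int_{\mathcal B\cap I}|F^{(i)}|\le C\rho|I|$.

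If $i=1$, then $|F|\le4\rho H$ on $\mathcal B\cap I$ and $|F'|\ge H/2$ on $I$. Hence $|\mathcal B\cap I|\le16\rho$.

If $i=2$, the subset of $I$ where $|F'|\le8\rho H$ is an interval of length at most $32\rho$. On each of the at most two remaining intervals put $Y=F/F'$. There $|Y|\le2\rho$ on $\mathcal B$, and
$$Y'=1-YF''/F'\ge\tfrac12\qquad\text{wherever }|Y|\le2\rho .$$
So $Y$ passes through $[-2\rho,2\rho]$ at most once, on an interval of length at most $8\rho$. This proves (8).

By compactness, there are a finite set of unit vectors and a constant $c_0\in(0,1]$ such that, for any vector $\pi$ and symmetric matrix $\Lambda$, some $\theta$ in the set satisfies both $|\pi\cdot\theta|\ge c_0|\pi|$ and $|\Lambda\theta\cdot\theta|\ge c_0|\Lambda|$. Apply this to $\nabla q$ and $D^2q$ at a point where $d\le2^ja$. On the line with direction $\theta$, that point belongs to $\mathcal B$ with $\rho=2^jr/c_0$, for one of the two choices of $F$. On almost every such line, $\sup|g|\le\int|\partial_\theta g|$. By (8) and Fubini's theorem,
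$$\int_{\{d\le2^ja\}}(|\nabla q|+|D^2q|)\,|g|\,dx\le C2^jr\|\nabla g\|_{L^1}.$$
Finally,
$$\omega^2\le4\sum_{j\ge0}4^{-j}1_{\{d\le2^ja\}},\qquad ra+b\le2r^2(|\nabla q|+|D^2q|)+2Mr^3 ,$$
and summation gives (6). ∎

## 6. Construction of the Optimal Convex Sets

For small $k$, divide $\Omega$ into cells $\Omega_j$ of diameter at most $k$, each containing a ball of radius $ck$. The Voronoi cells of a maximal $(k/2)$-separated subset of $\Omega$ will do. In (3), let $U_j=L^2(\Omega_j)$ with the weighted inner product, let $P_j$ project onto the polynomials of degree at most three, and let $\Phi_j$ be a polynomial of degree four. Every set $[K']$ then has dimension at most $Ck^{-N}$.

To obtain admissible controls we first shrink $K$ to
$$K^\ell=\{v\in K\cap W^{1,\infty}(\Omega):\ \ell\,|\nabla v|\le v(1-v)\text{ a.e.}\}.\tag{9}$$
This set is closed in $L^2$, and it is convex because $v(1-v)$ is concave. By Gronwall's inequality, its elements are the constants $0$ and $1$ and the functions $\sigma(z)$, where $\sigma(z)=1/(1+e^{-z})$, $z\in W^{1,\infty}(\Omega)$ and $\ell|\nabla z|\le1$.

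**Theorem 2.** *Under the assumptions of Section 4 there is a constant $L$ such that the following hold for all sufficiently small $k$.*

(a) *The set $K_k=[K^{Lk}]$ is contained in $K$, and $E(K_k)\le Ck^3$.*

(b) *The set $K_k=[K]$ satisfies $E(K_k)\le Ck^{7/2}$.*

*In both cases $\|u-u_k\|\le Ck^{3/2}$ for all $Z_d\in\mathcal Z$.*

We prepare the proof with three lemmas. In the first two, $\ell$ is small, $r=200\ell$, and $v=\Pi_{K^\ell}q$.

**Lemma 3.** *Let $\eta$ be a positive Lipschitz function on $\bar\Omega$ with $\ell|\nabla\eta|\le\eta/4$. Let $X$ be a Lipschitz vector field vanishing on $\partial\Omega$, with $|X|+|DX|\le\eta$. Then*
$$|\langle v-u,X\cdot\nabla q\rangle|+\int_\Omega\eta\,(v-u)^2dx\le C\int_\Omega\eta\,a^2\omega^4dx.\tag{10}$$

*Proof.* We first construct an approximation to $u$ that satisfies (9) with room to spare. Put $\varepsilon=a\omega^5$ and
$$w=\frac{u+\varepsilon}{1+2\varepsilon}=\sigma(\zeta),\qquad\zeta=\log(u+\varepsilon)-\log(1-u+\varepsilon).$$
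By (5), $r|\nabla\varepsilon|\le16\varepsilon$. Outside $\{0<q<1\}$ we have $\nabla u=0$ a.e. Inside that set, $u\ge d$, $1-u\ge d$, and $r|\nabla u|\le a\le32(d+\varepsilon)$. Hence $r|\nabla\zeta|\le96$, and so $\ell|\nabla\zeta|\le\frac12$.

Suppose that $v=\sigma(z)$. For small $t>0$, the map $x\mapsto x+tX(x)$ is a bi-Lipschitz map of $\Omega$ onto itself. The function $z_t(x)=z(x+tX(x))$ satisfies $\ell|\nabla z_t|\le1+t\eta$. We restore the constraint by moving toward $\zeta$:
$$\hat z_t=z_t+4t\eta\sinh(\zeta-z_t).$$
Write $\mu=\cosh(\zeta-z_t)$, and take $t$ so small that $4t\eta\mu\le1$. Since $\mu\ge1$ and $\mu\ge|\sinh(\zeta-z_t)|$,
$$\ell|\nabla\hat z_t|\le(1-4t\eta\mu)(1+t\eta)+2t\eta\mu+t\eta\mu\le1 .$$
Thus $v_t=\sigma(\hat z_t)$ belongs to $K^\ell$. Now
$$2v(1-v)\sinh(\zeta-z)=m\,(w-v),\qquad m=\frac vw+\frac{1-v}{1-w}\ge1 .$$
Therefore $(v_t-v)/t$ converges boundedly a.e. to $X\cdot\nabla v+2\eta m(w-v)$ as $t\downarrow0$. If $v\equiv0$ or $v\equiv1$, the same limit is obtained from $v_t=\sigma(\zeta\pm\log(2t\eta))\in K^\ell$.

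We insert $v_t$ in the inequality $\langle v-q,v_t-v\rangle\ge0$, and repeat the argument with $-X$. This gives
$$|\langle v-q,X\cdot\nabla v\rangle|+2\int_\Omega\kappa^2\eta\,m\,(v-q)(v-w)\,dx\le0.\tag{11}$$

For $g\in K$ set
$$Q(g)=(g-q)^2-(u-q)^2=(g-u)^2+2|g-u|\,|u-q| .$$
Since $|w-u|\le\varepsilon$ and $|u-q|\le d\le a/\omega$, we have $Q(w)\le3a^2\omega^4$. Moreover,
$$2(v-q)(v-w)\ge Q(v)-Q(w).$$
Where the left side is negative, $v$ lies between $q$ and $w$, hence between $u$ and $w$, and there $m\le2+4\varepsilon\le C$. Using $m\ge1$, we conclude that at every point
$$2m(v-q)(v-w)\ge Q(v)-CQ(w).$$
So (11) bounds both $|\langle v-q,X\cdot\nabla v\rangle|$ and $\int\eta\,Q(v)$ by the right side of (10).

Finally, $(u-q)\nabla u=0$ a.e., so $\frac12\nabla Q(v)=(v-q)\nabla v-(v-u)\nabla q$. Integration by parts yields
$$\langle v-u,X\cdot\nabla q\rangle=\langle v-q,X\cdot\nabla v\rangle+\frac12\int_\Omega Q(v)\operatorname{div}(\kappa^2X)\,dx .$$
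As $|\operatorname{div}(\kappa^2X)|\le C\eta$ and $Q(v)\ge(v-u)^2$, the lemma follows. ∎

**Lemma 4.** *We have $\|v-u\|\le C\ell^{3/2}$ and $\|v-u\|_*\le C\ell^3$.*

*Proof.* The first estimate follows from (7) and Lemma 3 with $X=0$ and $\eta=1$.

For the second, take $\phi\in H^2\cap H_0^1$ with $\|\phi\|_2=1$, and extend it boundedly to $H^2(\mathbb R^N)$ with support in a fixed ball. Let $\Sigma$ be the $2r$-neighborhood of $\partial\Omega$. Since $\phi$ has zero trace, integration along normals gives
$$\|\phi\|_{L^2(\Sigma)}\le Cr\|\nabla\phi\|_{L^2(\Sigma)}\le Cr^{3/2}.$$
Let $\varrho_r$ be a standard even mollifier of radius $r$, and define on $\Omega$
$$\phi_r=\min\big(1,\operatorname{dist}(x,\partial\Omega)/r\big)\,(\varrho_r*\phi).$$
Then $\|\phi-\phi_r\|\le Cr^{3/2}$, so that
$$|\langle v-u,\phi-\phi_r\rangle|\le Cr^3.\tag{12}$$

With $\Gamma_r(x)=r^{-N}e^{-|x|/r}$, put
$$G=\Gamma_r*\big(|\phi|+|\nabla\phi|+r^{-1}|\phi|1_\Sigma\big).$$
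We have
$$|\phi_r|+|\nabla\phi_r|\le CG,\qquad r|\nabla G|\le G,\qquad\|G\|_{W^{1,1}(\mathbb R^N)}\le C.$$
For the last bound, note that $|\phi|+|\nabla\phi|$ is bounded in $W^{1,1}$, that $r^{-1}|\phi|1_\Sigma$ has $L^1$ norm at most $Cr$, and that $\|\nabla\Gamma_r\|_{L^1}\le C/r$.

Now choose
$$X=\frac{r^2\phi_r\nabla q}{r^2|\nabla q|^2+b^2},\qquad\eta=C_1G\,\frac{ra+b}{a^2\omega^2}.$$
The denominator of $X$ lies between $a^2/2$ and $a^2$, and the gradients of $r\nabla q$ and $b$ are bounded by $b/r$. Hence
$$|X|+|DX|\le CG\Big(\frac ra+\frac b{a^2}\Big)\le\eta$$
for a suitable constant $C_1$. By (5), $r|\nabla\eta|\le10\eta$, so Lemma 3 applies. By Lemma 2, $\int\eta a^2\omega^4\le Cr^3$. Therefore
$$|\langle v-u,X\cdot\nabla q\rangle|+\int_\Omega\eta\big[(v-u)^2+a^2\omega^4\big]dx\le Cr^3.\tag{13}$$
The remainder satisfies $|\phi_r-X\cdot\nabla q|\le CGb/a\le C\eta a\omega^2$. Its product with $|v-u|$ is thus bounded by a constant times the integrand in (13). Together with (12), this proves $|\langle v-u,\phi\rangle|\le Cr^3$. ∎

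**Lemma 5.** (i) *$\|q-Pq\|\le Ck^4$ and $\|u-Pu\|\le Ck^{3/2}$.*

(ii) *For every $v\in L^2(\Omega)$, $\|Tv-v\|+k^{-2}\|Tv-v\|_*\le C\|v-Pv\|$.*

(iii) *If $L$ is a sufficiently large constant, then $T(K^{Lk})\subset K$.*

*Proof.* Enclose each $\Omega_j$ in a closed ball $B_j$ of radius $k$. These balls have bounded overlap. The Bramble–Hilbert lemma [2], applied on them to an extension of $\phi$, gives $\|\phi-P\phi\|\le Ck^i\|\phi\|_i$ for $i\le4$. This proves the first estimate in (i). It also proves (ii), because $P(Tv-v)=0$ and $\|Tv-v\|\le2\|v-Pv\|$.

If $q$ omits the values $0$ and $1$ on $B_j$, then $u$ equals $0$, $1$ or $q$ throughout $\Omega_j$. Otherwise take $r=k$ in Section 5. Taylor's formula at any $x\in\Omega_j$ bounds the oscillation of $q$ on $B_j$ by $Ca(x)$. Hence $\omega(x)\ge c$, and the oscillation of $u$ on $\Omega_j$ is at most $Ca(x)\omega(x)$. Summing over the cells and using (7) completes (i).

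For (iii), note that $T$ fixes constants. If $v\in K^{Lk}$ is not constant, the gradients of $\log v$ and $\log(1-v)$ are bounded by $1/(Lk)$. Any two points of $\Omega_j$ are joined in $\Omega$ by a path of length at most $Ck$. So, if $c_j$ is a value of $v$ on $\Omega_j$,
$$\sup_{\Omega_j}|v-c_j|\le(e^{C/L}-1)\min(c_j,1-c_j).$$
On $\Omega_j$, the function $Tv-c_j$ is a polynomial of degree at most four with the same weighted norm as $v-c_j$. By equivalence of norms on polynomials, $\sup_{\Omega_j}|Tv-c_j|\le C\sup_{\Omega_j}|v-c_j|$. For large $L$ this is at most $\min(c_j,1-c_j)$. ∎

*Proof (Theorem 2).* The inclusion in (a) follows from Lemma 5(iii). Let $K'$ be $K^{Lk}$ or $K$, let $v=\Pi_{K'}q$, and write
$$e=(\Pi_{[K']}q-Tv)+(Tv-v)+(v-u).$$
By Lemmas 1 and 5, the first term has norm $O(k^4)$. By Lemmas 4 and 5,
$$\|v-Pv\|\le\|v-u\|+\|u-Pu\|\le Ck^{3/2},$$
so the second term is $O(k^{3/2})$ in $\|\cdot\|$ and $O(k^{7/2})$ in $\|\cdot\|_*$. The third term is estimated by Lemma 4 in case (a) and vanishes in case (b). Now apply (4). ∎

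Case (b) amounts to encoding a variational discretization in the sense of [6] in a finite-dimensional set. The functions $\Phi_j$ carry the part of the control cost that $P$ would discard.

## 7. Lower Bounds for Arbitrary Convex Sets

Fix a ball $B$ with closure in $\Omega$ and radius $\beta\le\frac14$, and take its center as origin. Call $K_k$ *cellwise polynomial* if it is a product, over the cells of a partition, of closed convex sets of polynomials of a fixed maximal degree. This refers to the normalized variables; for constant bounds the distinction disappears.

**Theorem 3.** *Under the assumptions of Section 4 there is an $R_0$ such that the following hold for $R\ge R_0$, $n\ge1$, and every nonempty closed convex set $K_k$ of dimension at most $n$.*

(a) *$E(K_k)\ge cn^{-7/(2N)}$, and $\|u-u_k\|\ge cn^{-3/(2N)}$ for some $Z_d\in\mathcal Z$.*

(b) *If $K_k\subset K$, then $E(K_k)\ge cn^{-3/N}$.*

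(c) *Suppose that $K_k\subset K$ is cellwise polynomial and that the cells meeting $B$ are cubes of a uniform grid of side $k$. Then $E(K_k)\ge ck^2$ for sufficiently small $k$. Here the constants depend also on the degree.*

Parts (a) and (b), together with Theorem 2, give the exact orders stated in the introduction for all sufficiently large $n$.

We need a lower bound for the widths of a family of ridge functions. Its case $i=0$ is due to Siegel and Xu [13], who also treat higher powers of the positive part. We prove the form required here.

**Lemma 6.** *Let $W\subset L^2(B)$ be a subspace of dimension at most $n$, and let $i\in\{0,2\}$. There are a unit vector $\theta$, a number $|t|\le\beta$, and a function $\psi\in C_0^\infty(B)$ with $\|\psi\|_i=1$ and $\langle W,\psi\rangle=0$, such that*
$$\langle(\theta\cdot x-t)^+,\psi\rangle\ge cn^{-(3+2i)/(2N)}.$$

*Proof.* Let $V$ be spanned by $2n$ disjointly supported translates in $B$ of a fixed smooth bump scaled to width $\delta=cn^{-1/N}$. Then $\|\varphi\|_j\le C\delta^{-j}\|\varphi\|_0$ for $\varphi\in V$ and $j\le4$.

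The map $\varphi\mapsto\kappa^{-2}\Delta\varphi$ is injective on $V$. We can therefore choose $\varphi_1,\dots,\varphi_n\in V$ whose images $\psi_l$ are orthonormal in $H^i$ and satisfy $\langle W,\psi_l\rangle=0$. In particular $\|\varphi_l\|_0\ge c\delta^{i+2}$.

The number $F_l(\theta,t)=\langle(\theta\cdot x-t)^+,\psi_l\rangle$ is the integral of $\varphi_l$ over the hyperplane $\theta\cdot x=t$. By Plancherel's theorem in $t$ and polar coordinates,
$$\int_{|\theta|=1}\int_{-\beta}^{\beta}F_l^2\,dt\,d\theta=c_N\int_{\mathbb R^N}|\hat\varphi_l(\tau)|^2|\tau|^{1-N}d\tau\ge c\delta^{N-1}\|\varphi_l\|_0^2 .$$
The last step uses the $H^1$ bound, which places half the mass of $|\hat\varphi_l|^2$ in $|\tau|\le C/\delta$. (For $N=1$ the sphere carries counting measure.) Hence for some $(\theta,t)$,
$$\sum_lF_l^2\ge cn\delta^{N+3+2i}\ge c\delta^{3+2i}.$$
Take for $\psi$ the normalization of $\sum_lF_l\psi_l$. ∎

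*Proof (Theorem 3).* Choose $\chi_1,\chi_2\in C_0^\infty(\Omega)$ with $\chi_1=1$ on $B$ and $\chi_2=1$ on the support of $\chi_1$. Consider the functions
$$q=q_0+\chi_1\,(\pi\cdot x+\lambda),\qquad|\pi|\le1,\ |\lambda|\le1,\qquad q_0=\tfrac12\chi_2-(1-\chi_2)\,\xi_0/\kappa .\tag{14}$$
Each of them arises from a target. Indeed, $p=-\nu(\xi_0+\kappa q)$ belongs to $C_0^\infty(\Omega)$, and (1) holds with $u=\Pi_Kq$ and $Z_d=y(u)-A^*p$. These targets are bounded in $W^{2,s}$ by some $R_0$. Writing $E=E(K_k)$, we obtain from (4)
$$\|\Pi_{K_k}q-\Pi_Kq\|_*\le CE\qquad\text{for all }q\text{ in (14).}\tag{15}$$
For $|\theta|=1$ and $|t|\le\beta$, the choice $\pi=\theta$, $\lambda=-t-\frac12$ gives $q=\theta\cdot x-t$ and $u=(\theta\cdot x-t)^+$ on $B$. Let $W$ be spanned by the constants and the restrictions to $B$ of elements of $K_k$. Then $\dim W\le n+2$.

(a) Apply Lemma 6 with $i=2$, together with (15), for the state. Apply it with $i=0$ for the control.

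(b) Take $(\theta,t)$ from Lemma 6 with $i=0$, and let $\varphi=\chi_1(\theta\cdot x-t-\frac12)$. For $|\tau|\le1$ put
$$q_\tau=q_0+\tau\varphi,\qquad u_\tau=\Pi_Kq_\tau,\qquad v_\tau=\Pi_{K_k}q_\tau,\qquad e_\tau=v_\tau-u_\tau,$$
$$g(\tau)=\|v_\tau-q_\tau\|^2-\|u_\tau-q_\tau\|^2=\|e_\tau\|^2+2\langle u_\tau-q_\tau,e_\tau\rangle .$$
The squared distance from $q$ to a closed convex set has gradient $2(q-\Pi q)$. Hence $g'(\tau)=-2\langle e_\tau,\varphi\rangle$, and (15) gives
$$g(1)+g(-1)-2g(0)\le CE.\tag{16}$$

On the support of $\chi_1$ we have $q_0=u_0=\frac12$ and $u_1+u_{-1}=1$. Off that support, $q_\tau=q_0$. Thus $u_1+u_{-1}=2u_0$ everywhere. With $\bar e=(e_1+e_{-1})/2$, the function $u_0+\bar e=(v_1+v_{-1})/2$ lies in $K_k$, and so
$$g(0)\le\|\bar e\|^2+2\langle u_0-q_0,\bar e\rangle .$$
Since $K_k\subset K$, the product $(u_\tau-q_\tau)e_\tau$ is pointwise nonnegative. Discarding it on the support of $\chi_1$, we find
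$$g(\pm1)\ge\|e_{\pm1}\|^2+2\langle u_0-q_0,e_{\pm1}\rangle .$$
By the parallelogram law, the left side of (16) is at least $\frac12\|e_1-e_{-1}\|^2$. On $B$, however,
$$e_{-1}-e_1=2u_1-1+v_{-1}-v_1\in2(\theta\cdot x-t)^++W .$$
Lemma 6 gives $\|e_1-e_{-1}\|^2\ge cn^{-3/N}$, which proves (b).

(c) Choose axes along the grid, and let $x_1=t$ be a grid hyperplane with $|t|\le k$. Put $\tau=\alpha k$, where $\alpha>0$ is a small constant fixed below. Take three functions of the form (14) that equal, on $B$,
$$q^1=x_1-t,\qquad q^2=q^1+\tau,\qquad q^3=x_1-\beta .$$
Let $u^i$ and $v^i$ be their projections onto $K$ and $K_k$, and put $F=(u^2-u^1)-(v^2-v^1)$. Fix a nonnegative $\chi\in C_0^\infty(B)$ equal to $1$ near the origin. By (15), $\langle F,\chi^2\rangle\le CE$. We bound this quantity from below on each cube $\Omega_j$ meeting the support of $\chi$, noting that the projections act cell by cell.

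Suppose that $\Omega_j\subset\{x_1\ge t\}$. Then $F=\tau-(v^2-v^1)$ there, and the projection inequality $\|v^2-v^1\|_{\Omega_j}^2\le\langle\tau,v^2-v^1\rangle_{\Omega_j}$ reads $\|F\|_{\Omega_j}^2\le\tau\langle F,1\rangle_{\Omega_j}$. If $m_j=\sup_{\Omega_j}\chi$, then $|\chi^2-m_j^2|\le Ckm_j$ on $\Omega_j$. Therefore
$$\langle F,\chi^2\rangle_{\Omega_j}\ge\tau^{-1}m_j^2\|F\|_{\Omega_j}^2-Ck^{1+N/2}m_j\|F\|_{\Omega_j}\ge-C\tau k^{N+2}.$$
These cubes contribute at least $-Ck^3$ in total.

Suppose that $\Omega_j\subset\{x_1\le t\}$. Then $F\ge u^2-v^2$ there. Let $\delta_j$ be $k$ plus the distance from $\Omega_j$ to the hyperplane. Let $w$ be a polynomial of the given degree, nonnegative on $\Omega_j$, with mean $\bar w$. By equivalence of norms, $\langle t-x_1,w\rangle_{\Omega_j}$ is comparable to $k^N\delta_j\bar w$. For small $\alpha$ it follows that
$$ck^N(\bar w^2+\delta_j\bar w)\le\|w\|_{\Omega_j}^2-2\langle q^2,w\rangle_{\Omega_j}\le Ck^N(\bar w^2+\delta_j\bar w).$$
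The middle expression is no larger at $v^2$ than at $v^3$. Hence the mean of $v^2$ on $\Omega_j$ is at most $C$ times that of $v^3$.

Now $v^3\ge0$ and $u^3=0$ on $B$. By (15), the integral of $v^3$ over a fixed compact subset of $B$ is at most $CE$. The integral of $\kappa^2\chi^2u^2$ over $\{x_1\le t\}$ is at least $c\tau^2$. Collecting terms, we obtain
$$CE\ge\langle F,\chi^2\rangle\ge ck^2-CE-Ck^3,$$
and (c) follows. ∎

## 8. Discussion of the Orders of Convergence

The set $[K]$ is a product over the cells and has order $7/2$. The set $[K^{Lk}]$ is contained in $K$ and has order $3$. By Theorem 3(c), a piecewise polynomial set on a cubic grid with both properties has order at most $2$.

These limits come from the bounds on the control. Without the bounds, the same class of targets admits order $6$: take for $K_k$ the range of $P$, and use (4) with $\|q-Pq\|_*\le Ck^6$.

Falk [4] asks that $K_k$ be described by finitely many constraints. This can be arranged without loss of order. Replace a set $K_k$ of Theorem 2 by the convex hull $K_k'$ of a finite $k^7$-net in it. Then
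$$\|\Pi_{K_k'}q-\Pi_{K_k}q\|^2\le\operatorname{dist}(q,K_k')^2-\operatorname{dist}(q,K_k)^2\le Ck^7 ,$$
so both optimal orders are attained by quadratic programs. The number of constraints obtained in this way is very large. Our theorems count unknowns and make no claim about computational work.

The state equation may also be solved approximately, as in [4]. Suppose that $S$ is replaced by a linear operator $S_h$ with $\|S-S_h\|\le Ch^\gamma$ on $L^2(\Omega)$. The sets of Theorem 2 are uniformly bounded, so on them the gradient of the cost changes by $O(h^\gamma)$. By strong convexity, so does the minimizer. The total state error is then $O(k^3+h^\gamma)$ with admissible controls, and $O(k^{7/2}+h^\gamma)$ without that requirement.

Finally, Theorem 3 concerns the worst target for a set chosen in advance, with the cost left unchanged. It does not exclude faster convergence for individual targets, and it does not apply to the methods of [6, 10, 12].
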